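# A Convex-Valued Nonexpansive Mapping without Fixed Points in Spaces Arbitrarily Close to Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern methods for equilibrium problems and multivalued variational inequalities with Hausdorff–Lipschitz data work with sets that are typically convex and weakly compact, but not compact. We show that nonexpansive mappings with such values can fail to have fixed points in very regular spaces. For every $\theta\in(0,1)$, every infinite-dimensional real Hilbert space has a locally uniformly convex, 2-uniformly smooth norm, within the factors $1\pm\theta$ of the Hilbert norm, whose unit ball admits a nonexpansive self-mapping with nonempty closed convex values and no fixed point. Hence the fixed point theorem for compact convex values in uniformly smooth spaces does not extend to weakly compact convex values. Neither does the fixed point property of reflexive spaces. The associated variational inequality and equilibrium problem have no solution, although the residuals of a Halpern iteration are $O(1/k)$. Our norm is not uniformly convex, and we make no claim about uniformly convex norms.

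*2020 Mathematics Subject Classification:* 47H09, 47H10, 47H04, 46B03, 47J20.

*Key words and phrases:* Multivalued nonexpansive mapping, Hausdorff distance, weakly compact convex values, renorming, equilibrium problem, Halpern method.

## 1. Introduction

Let $X$ be a real Banach space and $C\subset X$ a nonempty bounded closed convex set. Suppose that $T$ assigns to each $x\in C$ a nonempty closed set $T(x)\subset C$. We study the solvability of the problem

$$\text{Find } x^*\in C \text{ such that } x^*\in T(x^*) \tag{1.1}$$

when $T$ is nonexpansive, that is,

$$\rho(T(x),T(x'))\le\|x-x'\|\quad\forall x,x'\in C, \tag{1.2}$$

where $\rho$ is the Hausdorff distance. If $X$ is a Hilbert space with an equivalent norm and $F=I-T$, then (1.1) is a multivalued variational inequality:

$$\text{Find } x^*\in C,\ w^*\in F(x^*) \text{ such that } \langle w^*,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.3}$$

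For convex values it is also the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y):=\max_{w\in F(x^*)}\langle w,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.4}$$

Lipschitz conditions in the Hausdorff distance underlie two recent Halpern methods. Anh, Thang and Thach [1] impose one on the cost mapping of a multivalued variational inequality. Thang and Khoa [18] impose one on the partial subdifferentials of a bifunction. Given an element of one set, the condition lets the algorithm choose a nearby element of the next. The convergence theorem in [18] also assumes pseudomonotonicity, weak continuity and the existence of a solution.

We ask whether such a condition can give existence without weak continuity, in the basic case (1.2). Subdifferentials of continuous convex functions on Hilbert space are convex and weakly compact, but need not be compact. We therefore consider values of this kind.

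For single-valued mappings the answer is positive in great generality. Kirk's theorem [9] covers reflexive spaces with normal structure. Lin [12] covers all spaces at Banach–Mazur distance at most $2$ from Hilbert space, and the recent preprint [15] covers all reflexive spaces.

For multivalued mappings, Nadler [14] solves (1.1) when the Lipschitz constant is less than one. Fan's theorem [7] applies when $C$ is weakly compact, the values are convex and the graph is weakly closed. The classical results under (1.2) alone assume compact values: those of Markin [13] in Hilbert space, Lami Dozo [10] under Opial's condition, and Lim [11] in uniformly convex spaces. Domínguez Benavides and Gavira [5] treat compact convex values in uniformly smooth spaces. See [6, 19] for surveys. We know of no earlier example, in any reflexive space, of a nonexpansive mapping with closed convex values for which (1.1) has no solution.

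We construct one in Theorem 3.8. The norm is locally uniformly convex, 2-uniformly smooth and as close to a Hilbert norm as we wish. Thus the results of [5, 9, 12, 15] all fail for weakly compact convex values.

As in Kakutani's example [8], mass escapes along the coordinates. We split the space into infinite-dimensional blocks and require every $y\in T(x)$ to exceed $x$ in the remote coordinates of some block. Hardy's inequality shows that $y$ can meet this requirement while moving no faster than $x$. Doing so adds mass to $y$. The new norm allows that mass to be removed from earlier blocks at no cost, which keeps the range bounded.

Section 2 contains the one-block estimate. Section 3 constructs the norm and the mapping. Section 4 treats Problems (1.3) and (1.4) and Halpern's method, and Section 5 states the limits of the result.

## 2. Preliminaries

We write $|\cdot|$ for Hilbert norms and $\langle\cdot,\cdot\rangle$ for inner products. Inequalities and maxima between sequences are coordinatewise. We put $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and denote the cone of nonnegative sequences in $\ell_2$ by $\ell_2^+$.

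**Definition 2.1.** A norm $\|\cdot\|$ is called

(i) *locally uniformly convex* if $2\|x\|^2+2\|x^m\|^2-\|x+x^m\|^2\to0$ implies $x^m\to x$;

(ii) *2-uniformly smooth* if, for some $c>0$ and all $x,h$,
$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+c\|h\|^2.$$

For $\xi\in\ell_2^+$ let $q_j(\xi)=(\sum_{i\ge j}\xi_i^2)^{1/2}$. Define a Lipschitz function $\psi:[0,\infty)\to[0,\pi/2]$ by
$$\psi(u)=\begin{cases}0,&u\le e^{-5\pi},\\ \frac\pi2+\frac1{10}\log u,&e^{-5\pi}\le u\le1,\\ \frac\pi2,&u\ge1.\end{cases}$$

**Definition 2.2.** For $\xi\in\ell_2^+$ and $r>0$, the *tail of $\xi$ at scale $r$* is the sequence $G(\xi,r)$ given by
$$G_j(\xi,r)=\xi_j\cos\psi\big(q_j(\xi)/r\big).$$
We set $G(\xi,0)=0$.

We need a form of the Hardy–Copson inequality [3].

**Lemma 2.3.** *Let $\xi,h\in\ell_2^+$ and $q_j=q_j(\xi)$. Put $A_j=q_j^{-2}\sum_{i\ge j}\xi_ih_i$, with $A_j=0$ if $q_j=0$. Then $\sum_j\xi_j^2A_j^2\le4|h|^2$.*

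*Proof.* From $\xi_jh_j=q_j^2A_j-q_{j+1}^2A_{j+1}$ and $2A_jA_{j+1}\le A_j^2+A_{j+1}^2$ we get
$$2\xi_jh_jA_j\ge\xi_j^2A_j^2+q_j^2A_j^2-q_{j+1}^2A_{j+1}^2.$$
Let $X_m=(\sum_{j\le m}\xi_j^2A_j^2)^{1/2}$. Summation and the Cauchy–Schwarz inequality give
$$X_m^2\le2|h|X_m+\sum_{j>m}h_j^2.$$
Letting $m\to\infty$ proves the claim. □

**Lemma 2.4.** *Let $\xi,\xi'\in\ell_2^+$, $r,r'\ge0$ and $a=\xi'-\xi$. Then*

*(i) $0\le G(\xi,r)\le\xi$ and $|G(\xi,r)|\le r$;*

*(ii) if $r>0$, then $G_j(\xi,r)=\xi_j$ for all large $j$;*

*(iii) there is $e\in\ell_2^+$ with $|e|\le\frac15|a^-|+\frac1{10}(r'-r)^+$ such that*
$$\Big[\big(G_j(\xi',r')-G_j(\xi,r)\big)^+\Big]^2\le(a_j^+)^2+e_j^2\quad\forall j.$$

*Proof.* The coordinate $G_j$ vanishes unless $q_j<r$, and $\sum_{j:\,q_j<r}\xi_j^2\le r^2$. This gives (i). Assertion (ii) holds because $q_j\to0$.

For (iii) we may assume $r+r'>0$. Put
$$\xi(s)=\xi+sa,\qquad r(s)=r+s(r'-r),\qquad \varphi_j(s)=\psi\big(q_j(\xi(s))/r(s)\big).$$
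The functions $\varphi_j$ are locally Lipschitz on $(0,1)$, so at almost every $s$ they are all differentiable. Fix such an $s$. If $\varphi_j(s)\in\{0,\pi/2\}$, then $\dot\varphi_j(s)=0$. Otherwise $0<q_j(\xi(s))<r(s)$ and
$$-10\,\dot\varphi_j(s)\le\frac{(r'-r)^+}{r(s)}+\frac{\sum_{i\ge j}\xi_i(s)a_i^-}{q_j(\xi(s))^2}.$$
Let $u_j(s)=\xi_j(s)(\dot\varphi_j(s))^-$. The estimate used in (i) and Lemma 2.3 give
$$10|u(s)|\le(r'-r)^++2|a^-|.$$
Moreover,
$$\frac d{ds}G_j(\xi(s),r(s))\le a_j^+\cos\varphi_j(s)+u_j(s)\sin\varphi_j(s)\le\big((a_j^+)^2+u_j(s)^2\big)^{1/2}.$$
The function $s\mapsto G_j(\xi(s),r(s))$ is continuous on $[0,1]$; at an endpoint where $r(s)=0$ this follows from (i). Integrating and applying Jensen's inequality proves (iii) with $e_j^2=\int_0^1u_j(s)^2\,ds$. □

## 3. A nonexpansive mapping without fixed points

Fix $\theta\in(0,1)$ and let $\mathcal H=\ell_2(\mathbb N\times\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$. Let $\mathcal H_+$ be its nonnegative cone. A vector $x\in\mathcal H$ consists of blocks $x_k=(x_{kj})_j\in\ell_2$.

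The vectors $x_{\ge n}$ and $x_{\le n}$ are obtained by keeping the indicated blocks and setting the others to zero. In particular, $x_{\ge n}=x$ for $n\le1$. We put
$$\kappa_{kj}=\theta\,2^{-k-j},\qquad (Kx)_{kj}=\kappa_{kj}x_{kj}.$$

### 3.1. The norm

Define
$$N_k(x)^2=\theta|x_k|^2+|x_{\ge k-2}|^2,\qquad N(x)=\sup_{k\ge1}N_k(x).$$
Then $N$ is a norm and $|x|^2\le N(x)^2\le(1+\theta)|x|^2$. We smooth it by infimal convolution, a standard device (compare [2, 4]):
$$\|x\|_0^2=2\min_{u\in\mathcal H}\big\{N(u)^2+|x-u|^2\big\}. \tag{3.1}$$

**Lemma 3.1.** *The norm $\|\cdot\|_0$ has the following properties.*

*(i) $|x|\le\|x\|_0\le(1+\theta)|x|$.*

*(ii) If $|v_k|\le|x_k|$ for all $k$, then $\|v\|_0\le\|x\|_0$.*

*(iii) $\|x+h\|_0^2+\|x-h\|_0^2\le2\|x\|_0^2+4\|h\|_0^2$.*

*(iv) The minimum in (3.1) is attained at some $u=(c_kx_k)_k$ with $c_k\in[\frac13,1]$.*

*Proof.* For (i), use $N\ge|\cdot|$ and the choice $u=x/2$. In (ii), some block-diagonal operator with blocks of norm at most one maps $x$ to $v$, and it increases neither $N$ nor $|\cdot|$. For (iii), use a minimizer for $x$ as a competitor for $x\pm h$.

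To prove (iv), start with any minimizer. Projecting each $u_k$ onto the segment $[0,x_k]$ increases neither $|u_k|$ nor $|x_k-u_k|$. So we may take $u_k=c_kx_k$ with $c_k\in[0,1]$. Now replace each $c_k<\frac13$ by $\frac13$. Such a block changes the expression in braces by at most
$$\big(\tfrac23-2c_k^2-(1-c_k)^2\big)|x_k|^2\le0.$$ □

The next lemma compares a displacement $a$ of the argument with a displacement $v$ of the value. In case (b), $v$ may move the blocks $k\le n-3$ even where $a$ does not.

**Lemma 3.2.** *Let $n\ge1$ and $a,p\in\mathcal H$. Assume that $p_k=0$ for $k\notin\{n,n+1\}$ and $|p_k|\le|a_k|$ for all $k$. Put*
$$\alpha=|a_{\ge n-1}|,\qquad\sigma=(\alpha^2-|p|^2)^{1/2}.$$
*Let $h,t\in\ell_2^+$ satisfy $h_k=0$ for $k\ge n-1$, $|t|^2\le\frac38\sigma^2$, and one of the following:*

*(a) $h_k\le|a_k|$ for all $k$;*

*(b) $h_k\le|a_k|$ for $k\ge n-2$, and $|h|\le\frac19\sqrt\theta\,\alpha$.*

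*If $|v_k|^2\le|p_k|^2+h_k^2+t_k^2$ for all $k$, then $\|v\|_0\le\|a\|_0$.*

*Proof.* Under (a), summation gives $|v|\le|a|$. We next prove $N(v)\le N(a)$ under (a), and also under the weaker version (b′) of (b) in which $\frac19$ is replaced by $\frac13$.

If $k\ge n+2$, then
$$N_k(v)^2\le|p|^2+2|t|^2\le\alpha^2\le N(a)^2.$$
If $k\le n+1$ and (a) holds, or if $k\in\{n,n+1\}$ and (b′) holds, then
$$N_k(v)^2\le\theta|a_k|^2+|a_{\ge k-2}|^2-\sigma^2+2|t|^2\le N_k(a)^2.$$
If $k\le n-1$ and (b′) holds, then
$$\begin{aligned}N_k(v)^2&\le|p|^2+2|h|^2+2|t|^2\\&\le|p|^2+\tfrac\theta4(|p|^2+\sigma^2)+\tfrac34\sigma^2\\&\le\alpha^2+\tfrac\theta4|p|^2\le\max\{N_n(a)^2,N_{n+1}(a)^2\}.\end{aligned}$$

To pass to $\|\cdot\|_0$, take the coefficients $c_k$ of Lemma 3.1(iv) for $a$. Put
$$a'=(c_ka_k)_k,\quad p'=(c_kp_k)_k,\quad a''=a-a',\quad p''=p-p'.$$
The corresponding quantities satisfy $\alpha'\ge\alpha/3$ and, by Minkowski's inequality, $\sigma\le\sigma'+\sigma''$. Split $t=t'+t''$ in the ratio $\sigma':\sigma''$; if both numbers vanish, then $t=0$.

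In case (a), let $h_k'=c_kh_k$ for all $k$. In case (b), let $h_k'=c_kh_k$ for $k\ge n-2$ and $h_k'=h_k$ otherwise. Put $h''=h-h'$. The primed data satisfy the hypotheses with (a) or (b′), and the doubly primed data satisfy them with (a).

By the triangle inequality in $\mathbb R^3$, we can write $v=v'+v''$ so that each summand obeys the block bounds given by its own data. Therefore
$$\|v\|_0^2\le2\big(N(v')^2+|v''|^2\big)\le2\big(N(a')^2+|a''|^2\big)=\|a\|_0^2.$$ □

We obtain local uniform convexity by averaging seminorms of tails, in the manner of classical renormings [4]. For a finite set $A\subset\mathbb N\times\mathbb N$, let $P_A$ set the coordinates in $A$ to zero, and let
$$\omega_A=\prod_{i\in A}\kappa_i\prod_{i\notin A}(1-\kappa_i).$$
This is the distribution of a random set containing each index $i$ independently with probability $\kappa_i$. Since $\sum_i\kappa_i<\infty$, that set is almost surely finite. Thus $\omega_A>0$, $\sum_A\omega_A=1$ and $\sum_A\omega_AP_A=I-K$. Our final norm is
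$$\|x\|^2=\sum_A\omega_A\|P_Ax\|_0^2. \tag{3.2}$$

**Lemma 3.3.** *The norm (3.2) is locally uniformly convex and 2-uniformly smooth. It satisfies*
$$(1-\theta)|x|\le\|(I-K)x\|_0\le\|x\|\le\|x\|_0\le(1+\theta)|x|. \tag{3.3}$$

*Proof.* Jensen's inequality and Lemma 3.1(i), (ii) give (3.3). Averaging Lemma 3.1(iii) gives 2-uniform smoothness.

Put
$$\Gamma_A(x,z)=2\|P_Ax\|_0^2+2\|P_Az\|_0^2-\|P_A(x+z)\|_0^2\ge\big(\|P_Ax\|_0-\|P_Az\|_0\big)^2.$$
Suppose that $\sum_A\omega_A\Gamma_A(x,x^m)\to0$. Then $\Gamma_A(x,x^m)\to0$, and hence $\|P_Ax^m\|_0\to\|P_Ax\|_0$, for every finite $A$. So $\{x^m\}$ is bounded and has uniformly small tails. It is therefore relatively compact.

Any cluster point $z$ satisfies $\Gamma_A(x,z)=0$ for all finite $A$. Letting $A$ increase to the complement of a single index $i$ gives $(x_i-z_i)^2=0$. Hence $z=x$ and $x^m\to x$. □

### 3.2. The mapping

**Construction 3.4.** Set
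$$\gamma=\frac{\sqrt\theta}{18},\quad\eta_k=2^{-k},\quad\epsilon_k=\frac{\gamma\eta_k}3,\quad\lambda_k=1-4^{-k},\quad\lambda_k'=1-2\cdot4^{-k}.$$
Then $0<\lambda_k'<\lambda_k<\lambda_{k+1}'<1$. Let $x\in\mathcal H_+$.

*Step 1.* Put $d_0(x)=1$ and, for $k\ge1$,
$$d_k(x)=\min_{|u|\le\lambda_k'}|K(x_{\ge k}-u)|,\qquad r_k(x)=\epsilon_k\min\big\{d_{k-1}(x),\ (\lambda_k-|x_{\ge k}|)^+\big\}.$$

*Step 2.* Define $g(x)\in\mathcal H_+$ by
$$g_{kj}(x)=(1-\kappa_{kj})\,G_j(x_k,r_k(x)).$$

*Step 3.* Put $\mu_k(x)=\min\{|x_k|,1\}$ and
$$S(x)=\Big\{y\in\mathcal H:\ y\ge g(x),\ \ \sum_k\big(|y_k|^2-\mu_k(x)^2-\eta_k^2\big)^+\le256,\ \ |y|\le17\Big\}.$$

**Remark 3.5.** (a) The minimum defining $d_k$ is attained by weak compactness. Since $K$ is injective, for $k\ge1$ we have $d_k(x)>0$ exactly when $|x_{\ge k}|>\lambda_k'$. Also,
$$|d_k(x')-d_k(x)|\le|K(x'-x)_{\ge k}|.$$

(b) The first constraint in $S(x)$ will exclude fixed points, and the third bounds the range. The second ensures that a vector $y$ of large norm has mass in early blocks, where Lemma 3.2(b) allows us to remove it.

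### 3.3. Analysis of the mapping

**Lemma 3.6.** *Let $x\in\mathcal H_+$. Then*

*(i) $S(x)$ is nonempty, closed and convex;*

*(ii) for some $n$ we have $g_{nj}(x)=(1-\kappa_{nj})x_{nj}$ for all large $j$.*

*Proof.* The constraints defining $S(x)$ are closed and convex. The vector $g(x)$ satisfies them because $|g_k(x)|\le\epsilon_k\le\eta_k/2$. This proves (i).

Let $n$ be the least index with $|x_{\ge n}|<\lambda_n$. If $n\ge2$, then $|x_{\ge n-1}|\ge\lambda_{n-1}>\lambda_{n-1}'$. In all cases $d_{n-1}(x)>0$, so $r_n(x)>0$. Lemma 2.4(ii) now gives (ii). □

**Lemma 3.7.** *For all $x,x'\in\mathcal H_+$ and $y\in S(x)$, there is $y'\in S(x')$ with $\|y'-y\|_0\le\|x'-x\|_0$.*

*Proof.* It suffices to prove this for pairs $x,x'$ in a relative neighbourhood of an arbitrary point $\bar x\in\mathcal H_+$. Indeed, any segment in $\mathcal H_+$ can then be divided into finitely many subsegments on which the assertion holds, and their lengths add.

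Let $n$ be the least index with $|\bar x_{\ge n}|\le\lambda_n$. Choose a relative neighbourhood $U$ of $\bar x$, of $|\cdot|$-diameter at most $\eta_n$, on which
$$|x_{\ge k}|>\lambda_k\quad(1\le k<n),\qquad|x_{\ge n}|<\lambda_{n+1}'. \tag{3.4}$$
On $U$ we have $r_k=0$ for $k<n$. By Remark 3.5(a), we also have $r_k=0$ for $k\ge n+2$. Thus $g$ is supported in the blocks $n$ and $n+1$.

Fix $x,x'\in U$ and $y\in S(x)$. Write
$$a=x'-x,\quad g=g(x),\quad g'=g(x'),\quad\mu_k=\mu_k(x),\quad\mu_k'=\mu_k(x').$$

*Step 1: the increase of the lower bound.* Put $p_{kj}=(1-\kappa_{kj})a_{kj}^+$ for $k\in\{n,n+1\}$, and $p_k=0$ otherwise. Define $\alpha$ and $\sigma$ as in Lemma 3.2. Since $1-(1-\kappa_{kj})^2\ge\kappa_{kj}^2$, we have
$$|a^-_{\ge n-1}|\le\sigma,\qquad|Ka_{\ge n-1}|\le\sigma. \tag{3.5}$$
From $x'\ge x-a^-\ge0$ we get $|x'_{\ge k}|\ge|x_{\ge k}|-|a^-_{\ge k}|$. Together with (3.5) and Remark 3.5(a), this gives
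$$r_k(x')-r_k(x)\le\epsilon_k\sigma\quad(k=n,n+1).$$
Let $b=(g'-g)^+$. Lemma 2.4(iii) provides $e\in\mathcal H_+$, supported in these two blocks, such that
$$b_{kj}^2\le p_{kj}^2+e_{kj}^2,\qquad|e|\le\sigma/4. \tag{3.6}$$
In particular, $|b|\le\alpha$.

*Step 2: the choice of $y'$.* Define $z_k\ge0$, $\tau$ and $J$ by
$$z_k^2=\big(|y_k|^2-\mu_k^2-\eta_k^2\big)^+,\qquad\tau=\frac\sigma{64}\le1,\qquad J=\{k\le n-2:\ |y_k|>\eta_k\}.$$
We define $h\in\ell_2^+$ in two cases.

*Case 1.* Either $|y|^2\le288$ or $\sum_{k\in J}|a_k|^2\ge\gamma^2\alpha^2$. Put $h_k=|a_k|\mathbf 1_{k\in J}$.

*Case 2.* Both inequalities fail. By (3.4),
$$|y_{\ge n-2}|^2\le\sum_{k\ge n-2}(\mu_k^2+\eta_k^2+z_k^2)\le3+1+256.$$
Hence $Y:=|y_{\le n-3}|>1$. Put
$$h_k=|a_k|\mathbf 1_{k\in J}+\gamma\alpha\frac{|y_k|}Y\mathbf 1_{k\le n-3}.$$
Then $|h|\le2\gamma\alpha=\frac19\sqrt\theta\,\alpha$.

In both cases set $s_k=(h_k^2+4\tau^2z_k^2)^{1/2}$. Obtain $\hat y_k$ by moving from $y_k$ towards $g_k$ through the distance $s_k$, stopping if $g_k$ is reached. Thus $0\le g\le\hat y\le y$. Define
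$$y'=\max\{\hat y,g'\}.$$
This vector satisfies the first constraint in $S(x')$.

*Step 3: the distance from $y$ to $y'$.* Each coordinate either increases by at most $b_{kj}$ or decreases by at most $y_{kj}-\hat y_{kj}$. Hence
$$|y_k'-y_k|^2\le|b_k|^2+s_k^2\le|p_k|^2+h_k^2+t_k^2,\qquad t_k:=\big(|e_k|^2+4\tau^2z_k^2\big)^{1/2}.$$
Since $\sum_kz_k^2\le256$, we have $|t|^2\le\sigma^2/16+\sigma^2/4\le\frac38\sigma^2$. Lemma 3.2 applies, with (a) in Case 1 and (b) in Case 2. It gives $\|y'-y\|_0\le\|a\|_0$.

*Step 4: the second constraint.* Define $z_k'$ from $(x',y')$ as $z_k$ was defined from $(x,y)$.

First let $k\le n-2$. Then $g_k=g_k'=0$, so $|y_k'|=(|y_k|-s_k)^+$. If $k\notin J$, then $z_k'=0$. If $k\in J$, then $h_k\ge|a_k|\ge|\mu_k-\mu_k'|$. The triangle inequality in $\mathbb R^3$ gives
$$|y_k|\le|(\mu_k,\eta_k,z_k)|\le|(\mu_k',\eta_k,(1-\tau)z_k)|+s_k.$$
In either event $z_k'\le(1-\tau)z_k$. Consequently,
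$$(z_k')^2\le(1-\tau)z_k^2\quad(k\le n-2). \tag{3.7}$$

Now let $k\ge n-1$, so that $s_k=2\tau z_k$. We claim that
$$|\hat y_k|^2\le\mu_k^2+\eta_k^2+(1-\tau)z_k^2. \tag{3.8}$$
This is clear if $z_k=0$ or $\hat y_k=g_k$. Otherwise $|y_k|>\eta_k\ge2|g_k|$, so $|y_k-g_k|\ge|y_k|/2\ge z_k/2$. Then
$$|y_k|^2-|\hat y_k|^2\ge\langle y_k-\hat y_k,\,y_k-g_k\rangle=s_k|y_k-g_k|\ge\tau z_k^2,$$
which proves (3.8).

Since $\hat y\ge g\ge0$, for every $k$ we have
$$|y_k'|^2\le|\hat y_k|^2+\Delta_k,\qquad\Delta_k:=\langle b_k,\,g_k+g_k'\rangle. \tag{3.9}$$
For $k\in\{n,n+1\}$, (3.4) gives $\mu_k=|x_k|$ and $\mu_k'=|x_k'|$. Using $b\le a^++e$, $g\le x$ and $g'\le x'$, we obtain
$$\Delta_k+\mu_k^2-(\mu_k')^2\le\langle a_k^-,\,x_k+x_k'\rangle+2\epsilon_k|e_k|\le2\mu_k|a_k^-|+2\epsilon_k|e_k|.$$
The same final bound holds for the other $k\ge n-1$, because there $\Delta_k=0$ and $\mu_k'\ge\mu_k-|a_k^-|$. Thus (3.8) and (3.9) yield
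$$(z_k')^2\le(1-\tau)z_k^2+2\mu_k|a_k^-|+2\epsilon_k|e_k|\quad(k\ge n-1). \tag{3.10}$$
By (3.4), $\sum_{k\ge n-1}\mu_k^2\le2$. Summing (3.7) and (3.10), and using (3.5) and (3.6), we get
$$\sum_k(z_k')^2\le256(1-\tau)+2\sqrt2\,\sigma+\sigma\le256.$$

*Step 5: the third constraint.* We have $|g+g'|\le3\epsilon_n$ and $|b|\le\alpha$. So (3.9) gives
$$|y'|^2\le|\hat y|^2+\gamma\eta_n\alpha.$$
If $|y|^2\le288$, then $|y'|^2\le289$, as required. Otherwise it suffices to show that
$$|y|^2-|\hat y|^2\ge\gamma\eta_n\alpha. \tag{3.11}$$

In Case 1, each $k\in J$ satisfies $|a_k|\le\eta_n<|y_k|$ and $|\hat y_k|\le|y_k|-|a_k|$. Hence
$$|y|^2-|\hat y|^2\ge\sum_{k\in J}|y_k||a_k|\ge\eta_n\Big(\sum_{k\in J}|a_k|^2\Big)^{1/2}\ge\gamma\eta_n\alpha.$$
In Case 2, $|\hat y_k|\le(1-\gamma\alpha/Y)|y_k|$ for $k\le n-3$. Hence $|y|^2-|\hat y|^2\ge\gamma\alpha Y$, and (3.11) holds again.

Therefore $y'\in S(x')$. □

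**Theorem 3.8.** *Let $(\mathcal H,|\cdot|)$ be an infinite-dimensional real Hilbert space and let $\theta\in(0,1)$. There is a locally uniformly convex, 2-uniformly smooth norm $\|\cdot\|$ on $\mathcal H$ with*
$$(1-\theta)|x|\le\|x\|\le(1+\theta)|x|,$$
*and a multivalued mapping $T$ on $\mathcal H$, such that*

*(i) every $T(x)$ is a nonempty closed convex subset of $C=\{y:\|y\|\le1\}$;*

*(ii) for all $x,x'\in\mathcal H$ and $y\in T(x)$ there is $y'\in T(x')$ with $\|y'-y\|\le\|x'-x\|$; in particular, $T$ satisfies (1.2);*

*(iii) $x\notin T(x)$ for every $x\in\mathcal H$.*

*Proof.* First let $\mathcal H=\ell_2(\mathbb N\times\mathbb N)$, with the norm (3.2). Lemma 3.3 gives the stated properties of the norm. Define
$$T_0(x)=2\kappa+S\big((I-K)x^+\big),\qquad\kappa=(\kappa_{kj})\in\mathcal H.$$
By Lemma 3.6(i), the values of $T_0$ are nonempty, closed and convex. Their elements satisfy $|y|\le18$, and hence $\|y\|\le36$.

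Given $y\in T_0(x)$, Lemma 3.7 provides $y'\in T_0(x')$ such that
$$\|y'-y\|\le\|y'-y\|_0\le\|(I-K)((x')^+-x^+)\|_0\le\|(I-K)(x'-x)\|_0\le\|x'-x\|.$$
Here we used (3.3) and Lemma 3.1(ii).

Suppose that $x\in T_0(x)$. Then $x\ge0$ and $x\ge2\kappa+g((I-K)x)$. By Lemma 3.6(ii), for some $n$ and all large $j$,
$$x_{nj}\ge2\kappa_{nj}+(1-\kappa_{nj})^2x_{nj}\ge2\kappa_{nj}+(1-2\kappa_{nj})x_{nj}.$$
This forces $x_{nj}\ge1$ for all large $j$, which is impossible in $\ell_2$. Thus $T(x)=\frac1{36}T_0(36x)$ satisfies (i)–(iii).

A general infinite-dimensional Hilbert space is the orthogonal sum of this space and a Hilbert space $\mathcal H_1$. Give the sum the norm $(\|x\|^2+|u|^2)^{1/2}$, $u\in\mathcal H_1$, and use the mapping $(x,u)\mapsto T(x)\times\{0\}$. All the stated properties are preserved. □

## 4. Variational inequalities, equilibrium problems and Halpern's method

### 4.1. Setting

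Let $\|\cdot\|$, $C$ and $T$ be as in Theorem 3.8, and put $F=I-T$. The values of $F$ are convex and weakly compact. The bifunction $f$ in (1.4) is convex and continuous in its second variable, with $f(x,x)=0$ and $\partial_2f(x,x)=F(x)$. Let $\mathcal J$ be the duality mapping of $\|\cdot\|$, that is, the gradient of $\frac12\|\cdot\|^2$.

### 4.2. Algorithm

The following iteration uses the same kind of selection as [1, 18].

**Algorithm 4.1.** Choose $x^0\in C$ and $y^0\in T(x^0)$, and put $\alpha_k=2/(k+2)$. For $k=0,1,\dots$:

*Step 1.* Set $x^{k+1}=\alpha_kx^0+(1-\alpha_k)y^k$.

*Step 2.* Choose $y^{k+1}\in T(x^{k+1})$ with $\|y^{k+1}-y^k\|\le\|x^{k+1}-x^k\|$.

For a single-valued nonexpansive self-mapping of $C$, this iteration converges strongly, because the norm is uniformly smooth [17]. In our example the usual residual estimate, due to Sabach and Shtern [16], survives, but convergence does not.

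**Theorem 4.2.** *In the setting of Section 4.1, the following hold.*

*(i) For $x,x'\in\mathcal H$ and $w\in F(x)$ there is $w'\in F(x')$ with*
$$\|w'-w\|\le2\|x'-x\|,\qquad\langle w'-w,\mathcal J(x'-x)\rangle\ge0.$$

*(ii) Problems (1.3) and (1.4) have no solution.*

*(iii) Every run of Algorithm 4.1 satisfies $\|x^k-y^k\|\le8/(k+2)$, but $\{x^k\}$ has no strongly convergent subsequence.*

*Proof.* Write $w=x-y$ and take $w'=x'-y'$, with $y'$ from Theorem 3.8(ii). The first inequality in (i) is immediate. The second follows from
$$\langle w'-w,\mathcal J(x'-x)\rangle\ge\|x'-x\|^2-\|y'-y\|\,\|x'-x\|.$$

For (ii), let $x\in C$ and let $y\in C$ be the point of $T(x)$ nearest to $x$ in the norm $|\cdot|$. For every $v\in T(x)$,
$$\langle x-v,y-x\rangle\le-|x-y|^2<0.$$
So $x$ solves neither problem.

For (iii), put $\delta_k=\|x^{k+1}-x^k\|$. Then $\delta_0=0$ and, for $k\ge1$,
$$\delta_k\le(1-\alpha_k)\delta_{k-1}+2(\alpha_{k-1}-\alpha_k).$$
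Equivalently, $(k+1)(k+2)\delta_k\le k(k+1)\delta_{k-1}+4$. Hence $\delta_k\le4/(k+2)$ and
$$\|x^k-y^k\|\le\delta_k+2\alpha_k\le\frac8{k+2}.$$
The function $x\mapsto\operatorname{dist}(x,T(x))$ is continuous. A strong cluster point of $\{x^k\}$ would therefore be a fixed point of $T$, contrary to Theorem 3.8(iii). □

## 5. Concluding remarks

By Fan's theorem [7], the graph of $T$ over $C$ is not weakly closed. So that continuity assumption cannot be replaced by nonexpansiveness, even for norms arbitrarily close to a Hilbert norm. This does not contradict [18], where existence and weak continuity are among the hypotheses.

Our norm is not uniformly convex. Let $\mathbf e_{kj}$ be the unit coordinate vectors and $s=\sqrt\theta/9$. Lemma 3.2(b), with $n=4$ and $a=p=\mathbf e_{4j}$, and (3.3) give
$$\|\mathbf e_{4j}\pm s\,\mathbf e_{11}\|\le\|\mathbf e_{4j}\|_0\le(1-\kappa_{4j})^{-1}\|\mathbf e_{4j}\|.$$
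The last factor tends to one as $j\to\infty$. Case 2 of Lemma 3.7 relies on this flatness, so the construction does not decide whether Lim's theorem extends to closed convex values in every uniformly convex space.
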